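# Minimax Quantile Density Estimation from Size-Biased Data When the Density May Have a Pole

Claude

*Autonomous unpublished manuscript*

**Abstract:** A distribution on $[0,1]$ is sampled with a known weight of order $x^a$, $a>0$. Its quantile density lies in a Hölder ball of order $s$ and sufficiently large radius. Its density may be unbounded, subject to $F(x)\le Cx^{1/m}$. We determine the minimax rates, including logarithmic factors, for the normalizing constant and for the quantile density under $L^p$ risk on $[u_0,1]$, where $1\le p<\infty$ and $0<u_0<1$. For length-biased data and $m=2$, both rates equal $n^{-1/3}$ for every $s\ge1$. The exponent of the rate is a step function of $m$ for $m<s+1$, and it can jump as a function of $s$. When the weight vanishes quickly, the rates are attained by locating a possibly multiple root of an extrapolated quantile curve.

**Keywords:** Biased data, Length bias, Minimax rate, Quantile density estimation, Wavelets.

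**Mathematics Subject Classification (2010):** Primary 62G07; secondary 62G20.

## 1. Introduction

Many lifetime and industrial surveys record an item with probability proportional to a power of its size. Let $X$ take values in $[0,1]$, with distribution function $F$ and quantile function $Q$. The quantile density of Parzen (1979) and Jones (1992) is $q=Q'$. It equals $1/f(Q)$ when $X$ has a positive continuous density $f$, and it determines the hazard quantile function $1/\{(1-u)q(u)\}$. We observe an i.i.d. sample $Y_1,\dots,Y_n$ from

$$G(dy)=\mu^{-1}w(y)F(dy),\qquad \mu=\int w\,dF,\tag{1.1}$$

where $w$ is known and $F$ and $\mu$ are unknown.

Shirazi (2022) adapts the wavelet estimators of Chesneau, Dewan and Doosti (2016) to this model. He states the rate $n^{-s/(2s+1)}$ when $f$ is bounded and $w$ is bounded away from zero and infinity. His numerical example, however, uses the Beta$(0.5,0.6)$ density, which has a pole at the origin. Its weight is the length bias $w(x)=x$, replaced by $1$ on $[0,0.3)$. We ask what happens if that replacement is not made: **how well can a smooth quantile density be estimated when the weight vanishes at a point where the density may have a pole?** A pole of $f$ is only a zero of $q$, so smoothness of $q$ does not exclude it.

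Inverse weighting in (1.1) goes back to Cox (1969) and Vardi (1982), and Efromovich (2004) gives sharp risks for estimating $f$. Akbari et al. (2019) study kernel estimators of $q$ under length bias. For direct data, Franguridi (2022) and Jacobsen and Neumeyer (2026) treat the boundary when $q$ is positive there. Slow rates caused by large inverse weights are studied by Khan and Tamer (2010), and Ma and Wang (2020) correct the bias of trimming by local polynomials. Gaïffas (2005) finds the rates for regression at a zero of the design density. To our knowledge, the question above has not been considered.

The answer comes from the following picture. Inverse weighting reveals the curve $t\mapsto Q(1-\mu t)$, except near the point $t=1/\mu$ where it reaches zero. To attach quantile levels to this curve, one must find that root. At a pole of $f$ the root is multiple, hence unstable, and its error spreads to quantile levels far from the origin. The resulting rates resemble those of parametric models with singular information (Rotnitzky et al., 2000; Heinrich and Kahn, 2018).

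Section 2 defines the estimators, and Section 3 states the results. Section 4 contains examples and auxiliary results. All proofs are completed in Section 5.

## 2. Notations and estimators

For $s>0$ put $r=\lceil s\rceil$ and

$$\|q\|_{C^s}=\max_{j<r}\|q^{(j)}\|_\infty+\sup_{u\ne v}\frac{|q^{(r-1)}(u)-q^{(r-1)}(v)|}{|u-v|^{s-r+1}}.$$

For a random variable, $\|\cdot\|_p$ is the $L^p(\mathbb P)$ norm. The positive constants $c,C$ may depend on all fixed parameters, but not on $n$ or $Q$. Throughout, $n$ is large enough.

Write $\theta=1/\mu$ and $W_i=1/w(Y_i)$, and let $Y_{(1)}\le\dots\le Y_{(n)}$ be the ordered sample. Define

$$\hat S(x)=\frac1n\sum_{i=1}^nW_iI(Y_i>x),\qquad \hat X(t)=\inf\{x\ge0:\hat S(x)\le t\},$$

with $\hat X(t)=Y_{(n)}$ for $t<0$. Thus $\hat X(t)$ estimates $Q(1-\mu t)$.

**Trimmed estimator.** For a fixed integer $\ell$, let

$$\tilde\theta=\frac1n\sum_{i>\ell}\frac1{w(Y_{(i)})}.\tag{2.1}$$

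**Root estimator.** Take a finite set $\mathcal E$ of scales and a radius $0<\rho\le\frac14\min\mathcal E$. For $\eta\in\mathcal E$, let $\hat P_\eta$ be the polynomial of degree at most $r$ that interpolates $\hat X$ at $\tilde\theta-j\eta$, $j=1,\dots,r+1$. Let $\hat P$ be the average of the $\hat P_\eta$. We define $\hat\theta$ as the smallest minimizer, over $J=[\tilde\theta-\rho,\tilde\theta+\rho]$, of

$$\Gamma(z)=|\hat P(z)|+\int_{\tilde\theta-\rho}^z\big(\hat P'(t)\big)_+\,dt.\tag{2.2}$$

The criterion asks for an approximate root that is reached monotonically. Solving $\hat P=0$ would not work, because noise can destroy a double root.

**Wavelet estimator.** For dyadic $h$, let $(\phi_{hj})_j$ be $C^1$ orthonormal scaling functions on $[0,1]$ at resolution $h$, whose span contains the polynomials of degree less than $s$ (Cohen, Daubechies and Vial, 1993). Extend them by zero to negative arguments. Given an estimator $\hat\mu$, put

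$$\hat F=1-\hat\mu\hat S,\qquad \hat\alpha_{hj}=\int_0^{Y_{(n)}}\phi_{hj}(\hat F(x))\,dx.$$

Let $\hat q$ be $\sum_j\hat\alpha_{hj}\phi_{hj}$, truncated to the range $[0,\log n]$. This is essentially the linear estimator of Chesneau et al. (2016) and Shirazi (2022). The new ingredient is the choice of $\hat\mu$.

## 3. Asymptotic results

### 3.1 Assumptions

Fix $a,s>0$, $m\ge1$, $0<c_0\le1/2$ and $0<u_0<1$.

- A.1: The weight is measurable and $\omega_1x^a\le w(x)\le\omega_2x^a$ on $[0,1]$, with $0<\omega_1\le\omega_2$.
- A.2: $Q(0)=0$, $Q(1)=1$ and $Q(u)\ge c_0u^m$ on $[0,1]$.
- A.3: $\|q\|_{C^s}\le L$.

Let $\mathcal Q$ be the class of quantile functions satisfying A.2 and A.3. The inequality in A.2 is equivalent to $F(x)\le(x/c_0)^{1/m}$. A bounded density corresponds to $m=1$, and Beta$(0.5,0.6)$ corresponds to $m=2$. We do not require $w$ to be continuous or $q$ to be positive.

### 3.2 Main results

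Define

$$k=\begin{cases}\lfloor m\rfloor,&m<s+1,\\ m,&m\ge s+1,\end{cases}\qquad b=ak+1,\qquad
\epsilon_n=\begin{cases}n^{-1/2},&b<2,\\(\log n/n)^{1/2},&b=2,\\ n^{-1/b},&b>2,\end{cases}$$

and

$$\delta_n=\begin{cases}n^{-\frac{s+1}{k(2s+2+b-2k)}},&k<s+1,\ b>2k\quad\text{(case E1)},\\[2pt](n\log n)^{-1/(2k)},&2\le k<s+1,\ b=2k\quad\text{(case E2)},\\[2pt] \epsilon_n,&\text{otherwise.}\end{cases}\tag{3.1}$$

In cases E1 and E2 we have $\delta_n=o(\epsilon_n)$, and we take $\hat\mu=1/\hat\theta$ with the following tuning.

- In E1, $\mathcal E=\{\eta\}$ with $\eta=n^{-1/(2s+2+b-2k)}$, and $\rho=\eta/4$.
- In E2, fix $\beta>0$ with $(1-3\beta)(s+1)>k$. Then $\mathcal E$ consists of the powers of two in $[\epsilon_n^{1-2\beta},\epsilon_n^{1-3\beta}]$, and $\rho=\epsilon_n^{1-\beta}$.

In all other cases we take $\hat\mu=1/\tilde\theta$. Below, $L_0$ depends only on $s,m,u_0$, and the infima are over all estimators.

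**Theorem 3.1.** *Assume A.1, $1\le p<\infty$ and $L\ge L_0$. Then*

$$\inf_{\bar\mu}\sup_{Q\in\mathcal Q}\mathbb E|\bar\mu-\mu|^p\asymp\delta_n^p.$$

*The rate is attained by $\hat\mu$ when $\ell$ is a large enough constant.*

**Theorem 3.2.** *Under the same assumptions,*

$$\inf_{\bar q}\sup_{Q\in\mathcal Q}\mathbb E\int_{u_0}^1|\bar q-q|^p\asymp\Big(n^{-s/(2s+1)}+\delta_n^{\min(s,1)}\Big)^p.$$

*The rate is attained by $\hat q$ with $h\asymp n^{-1/(2s+1)}$ and $\ell$ a large enough constant.*

**Corollary 3.3.** *Suppose in addition that $a=1$ and $m\ge2$. Then the minimax rate for $q$ is $n^{-\min(s,1)/(k+1)}$. One estimator attains it for all $s>0$ and $m\ge2$: take $\ell>2p+2$, $\hat\mu=1/\tilde\theta$, $h\asymp n^{-1/3}$, and any scaling functions as above that reproduce constants.*

Two features distinguish these rates from the usual ones.

First, smoothness does not restore the parametric exponent. As $s\to\infty$, the exponent of the rate tends to $1/\max\{2,\min(b,2k)\}$. This is less than $1/2$ whenever $k\ge2$ and $ak>1$.

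Second, the exponent is discontinuous. For $m<s+1$ it depends on $m$ only through $\lfloor m\rfloor$, since a smooth $Q$ cannot vanish to a fractional order below $s+1$. For $a=1$ and $m=5/2$, the rate is $n^{-2/7}$ when $1\le s\le3/2$, and $n^{-1/3}$ when $s>3/2$. The constants are not uniform near such jumps.

The lower bound in Theorem 3.2 also applies to the risk on $[0,1]$, but we prove no upper bound on $[0,u_0]$. Outside Corollary 3.3, the tuning uses $s$ and $m$.

## 4. Examples

Let $H^2$ denote the squared Hellinger distance $\int(\sqrt{g_0}-\sqrt{g_1})^2$. If two densities satisfy $f_1\propto(1-\gamma)f_0$ with $\gamma\le1$, then their biased versions satisfy

$$H^2(G_0,G_1)\le4\int\gamma^2\,dG_0.\tag{4.1}$$

Indeed, $|1-\sqrt{1-\gamma}|\le|\gamma|$, and normalizing $\sqrt{(1-\gamma)g_0}$ at most doubles its $L^2$ distance from $\sqrt{g_0}$.

We use (4.1) with Le Cam's two-point bound (Tsybakov, 2009, Theorem 2.2). If $H^2\le1/(2n)$, then every estimator has expected error at least a constant times the distance between the two targets, under one of the two laws.

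**Example.** The rate $n^{-1/3}$ is already forced by a one-parameter family. Let $w(x)=x$ and

$$Q_t(u)=\frac{u^2+2tu}{1+2t},\qquad 0\le t\le1.$$

Every $q_t$ is linear, and $Q_0$ is the Beta$(1/2,1)$ quantile function. We have

$$f_t(x)\propto f_0(x)\Big(1+\frac{t^2}{(1+2t)x}\Big)^{-1/2}.$$

Thus $0\le\gamma(x)\le\min(1,t^2/x)$, and (4.1) gives $H^2\le Ct^3$. On the other hand, $q_t(u)-q_0(u)=2t(1-2u)/(1+2t)$. So no estimator beats $n^{-1/3}$ uniformly over this family.

Table 1: The exponent $\kappa$ of the minimax rate $n^{-\kappa}$ for $q$ when $s=4$. The classical value is $4/9$.

| Weight | $1\le m<2$ | $2\le m<3$ | $3\le m<4$ | $4\le m<5$ | $m\ge5$ |
|---|---|---|---|---|---|
| $x$ | $4/9$ | $1/3$ | $1/4$ | $1/5$ | $1/(m+1)$ |
| $x^2$ | $4/9$ | $5/22$ | $5/33$ | $5/44$ | $1/(2m+1)$ |
| $x^3$ | $5/12$ | $5/26$ | $5/42$ | $1/12$ | $1/(3m+1)$ |

### 4.1 Auxiliary results

Assume A.1 and $Q\in\mathcal Q$. Then $c\le\mu\le\omega_2$. We may write $Y_i=Q(U_i)$, where the $U_i$ are i.i.d. with density $\theta w(Q(v))$ on $[0,1]$. Put

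$$\hat R(v)=\frac1n\sum_iW_iI(U_i>v),\qquad Z(v)=\hat R(v)-\theta(1-v),\qquad V(t)=\inf\{v\ge0:\hat R(v)\le t\}.$$

The process $Z$ is centred and $Z(1)=0$.

For $t\ge0$ we have $\hat X(t)=Q(V(t))$. Indeed, both sides equal $Y_{(j)}$, where $j$ is the least index with $n^{-1}\sum_{i>j}1/w(Y_{(i)})\le t$ and $Y_{(0)}=0$. If $v=V(t)>0$, then $\hat R(v)\le t\le\hat R(v-)$. Hence

$$V(t)=\mu(\theta-t)+\mu\zeta\quad\text{for some }\zeta\text{ between }Z(v)\text{ and }Z(v-).\tag{4.2}$$

**Lemma 4.1.** *We have $Q(v)\ge cv^k$. If $m<s+1$, then for $0<v\le v'\le1$,*

$$c\,\frac{v'}v\le\frac{Q(v')}{Q(v)}\le C\Big(\frac{v'}v\Big)^k,\qquad vq(v)\le CQ(v).$$

*If moreover $k\ge2$, then $v^2|q'(v)|\le CQ(v)$.*

**Lemma 4.2.** *For $p\ge2$ and $0<v_1<v_2\le1$, the oscillation of $Z$ on $[v_1,v_2]$ satisfies*

$$\Big\|\operatorname*{osc}_{[v_1,v_2]}Z\Big\|_p\le C\Big(\frac1n\int_{v_1}^{v_2}v^{1-b}dv\Big)^{1/2}+\frac C{nv_1^{b-1}}.$$

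**Proposition 4.3.** *If $p\ge2$ and $\ell>2p$, then $\|\tilde\theta-\theta\|_p\le C\epsilon_n$.*

**Proposition 4.4.** *In cases E1 and E2, if $p\ge2$ and $\ell$ is a large enough constant, then $\|\hat\theta-\theta\|_p\le C\delta_n$.*

**Proposition 4.5.** *Let $p\ge1$, $0<s'\le s$ and $h\asymp n^{-\kappa}$ with $0<\kappa<1$. Suppose that the scaling functions reproduce the polynomials of degree less than $s'$. If $0<\hat\mu\le2\omega_2$ and $\|\hat\mu-\mu\|_{p+1}\le C\delta_n$, then*

$$\mathbb E\int_{u_0}^1|\hat q-q|^p\le C\big(h^{s'}+(nh)^{-1/2}+\delta_n^{\min(s,1)}\big)^p.$$

## 5. Proof

We use Bernstein's inequality in its moment form. For i.i.d. variables with $|\xi_i|\le M$,

$$\Big\|\frac1n\sum_i(\xi_i-\mathbb E\xi_i)\Big\|_p\le C_p\big\{(\mathbb E\xi_1^2/n)^{1/2}+M/n\big\}.\tag{5.1}$$

**Proof of Lemma 4.1.** If $m\ge s+1$, the claim is A.2. Otherwise $k\le r$, and $\nu=\min(k+1,s+1)$ exceeds $m$. Let $T_k(v)=\sum_{j=1}^kc_jv^j$ be the Taylor polynomial of $Q$ at zero, and put $M(v)=\sum_{j=1}^k|c_j|v^j$. Then

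$$|(Q-T_k)^{(j)}(v)|\le Cv^{\nu-j},\qquad 0\le j\le k.$$

Equivalence of norms on polynomials gives $\sup_{[0,v]}|T_k|\asymp M(v)$. Since $Q$ is nondecreasing,

$$cM(v)-Cv^\nu\le Q(v)\le M(v)+Cv^\nu.$$

Choose a constant $v_1\in(0,1]$ with $Cv_1^\nu\le c_0v_1^m/2$. By A.2, $M(v_1)\ge c_0v_1^m/2$. Hence $M(v)\ge(v/v_1)^kM(v_1)\ge cv^k$ for $v\le v_1$.

As $\nu>k$, it follows that $Q\asymp M$ on a fixed interval $[0,v_2]$. On $[v_2,1]$, both functions lie between positive constants. So $Q\asymp M$ on $[0,1]$, and $v^\nu\le CM(v)$. All the claims now follow from

$$v'/v\le M(v')/M(v)\le(v'/v)^k,\qquad v^j|T_k^{(j)}(v)|\le CM(v).\qquad\square$$

**Proof of Lemma 4.2.** The increment $Z(v)-Z(v_2)$ is the centred mean of $W_iI(v<U_i\le v_2)$. Symmetrize with independent signs. Given the $U_i$, the supremum over $v$ is then a maximum of partial sums of independent symmetric variables. By Lévy's inequality, its $p$th moment is at most twice that of the full sum.

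Now apply (5.1). By Lemma 4.1 the summands are bounded by $Cv_1^{1-b}$. Their second moment is $\theta\int_{v_1}^{v_2}w(Q)^{-1}\le C\int_{v_1}^{v_2}v^{1-b}dv$. $\square$

**Proof of Proposition 4.3.** Let $\Pi$ be the distribution function of $U_1$, so that the variables $\xi_i=\Pi(U_i)$ are uniform. Monotonicity of $Q$, A.1 and Lemma 4.1 give $cv^b\le\Pi(v)\le Cv\,w(Q(v))$. Therefore

$$W_i\le CU_i/\xi_i\le C\xi_i^{1/b-1}.$$

Put $\theta^\circ=n^{-1}\sum_iW_iI(\xi_i>1/n)$. Its bias is at most $Cn^{-1/b}\le C\epsilon_n$. Its summands are bounded by $Cn^{1-1/b}$, and their second moment is at most $C\int_{1/n}^1t^{2/b-2}dt\le Cn\epsilon_n^2$. By (5.1), $\|\theta^\circ-\theta\|_p\le C\epsilon_n$.

Let $N=\#\{i:\xi_i\le1/n\}$. The sums $\tilde\theta$ and $\theta^\circ$ differ by at most $\ell+N$ terms, each bounded by

$$Cn^{-1/b}\{1+(n\xi_{(\ell)})^{-1}\}.$$

All moments of $N$ are bounded. Also $\mathbb P(n\xi_{(\ell)}\le x)\le x^\ell/\ell!$, so $(n\xi_{(\ell)})^{-1}$ has a bounded moment of order $2p<\ell$. The Cauchy–Schwarz inequality gives $\|\tilde\theta-\theta^\circ\|_p\le Cn^{-1/b}$. $\square$

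**Proof of Proposition 4.4.** Write $\delta=\delta_n$. Here $b>2$, $\epsilon_n=n^{-1/b}$, and $\epsilon_n/\rho$ is of the order of a negative power of $n$.

*A good event.* Let $\Omega_\eta=\sup_{v\ge\mu\eta/2}|Z(v)|$. For every $p'\ge2$ and $\eta\in\mathcal E$, Lemma 4.2 gives

$$\|\Omega_\eta\|_{p'}\le C\eta(n\eta^b)^{-1/2}\le C\epsilon_n.\tag{5.2}$$

Let $\eta_*=\min\mathcal E$ and $\mathcal A=\{|\tilde\theta-\theta|+\Omega_{\eta_*}\le\rho\}$. By Proposition 4.3, $\mathbb P(\mathcal A^c)\le C(\epsilon_n/\rho)^{p'}$ if $\ell>2p'$. Choose $p'\ge2p$ so large that this is at most $\delta^{2p}$.

Since $|\hat\theta-\theta|\le\rho+|\tilde\theta-\theta|$, the Cauchy–Schwarz inequality shows that $\mathcal A^c$ contributes at most $C\delta$ to $\|\hat\theta-\theta\|_p$. From now on we work on $\mathcal A$, and all norms are taken on this event. In particular $\theta\in J$.

Let $T$ be the Taylor polynomial of $Q$ at zero of degree $r$. Put $P(t)=T(\mu(\theta-t))$, so that $P(\theta)=0$, and

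$$B=|\hat P(\theta)|+\rho\sup_J|\hat P'-P'|+\rho^{s+1}.$$

*Stability of the root.* We show that $d=|\hat\theta-\theta|$ satisfies

$$d\le C\delta\{1+B/Q(\delta)\}.\tag{5.3}$$

First, $\sup_J|\hat P-P|\le2B$. Since $q\ge0$, we have $P'(t)\le C\rho^s$ for $t\in J$ with $t\le\theta$. Hence $\Gamma(\hat\theta)\le\Gamma(\theta)\le CB$.

If $\hat\theta\le\theta$, this gives $|T(\mu d)|=|P(\hat\theta)|\le CB$. If $\hat\theta>\theta$, then for $\theta\le t\le\hat\theta$,

$$-\Gamma(\hat\theta)\le\hat P(t)\le\hat P(\theta)+\Gamma(\hat\theta).$$

Thus $|T|\le CB$ on $[-\mu d,0]$. As $T$ has degree at most $r$, we again obtain $|T(\mu d)|\le CB$.

In both cases $d\le2\rho$, so Taylor's formula gives $Q(\mu d)\le CB$. If $\mu d\ge\delta$, Lemma 4.1 gives $Q(\mu d)\ge c(\mu d/\delta)Q(\delta)$. This proves (5.3). It remains to show that $\|B\|_p\le CQ(\delta)$.

*The interpolation error.* Fix $\eta\in\mathcal E$, and put $t_j=\tilde\theta-j\eta$ and $v_j=\mu(\theta-t_j)$. We have

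$$\hat R(\mu\eta/2)\ge\tilde\theta-\eta/2-\rho>t_j,$$

so $V(t_j)>\mu\eta/2$. By (4.2), $|V(t_j)-v_j|\le\mu\Omega_\eta$. Moreover, both points lie within $\mu\rho$ of $\mu j\eta$. By Lemma 4.1, the errors

$$e_{\eta j}=\hat X(t_j)-P(t_j)=Q(V(t_j))-Q(v_j)+O(\eta^{s+1})$$

are bounded by $CB_\eta$, where $B_\eta=\Omega_\eta Q(\eta)/\eta+\eta^{s+1}$.

Let $\lambda_j$ be the Lagrange polynomials for the nodes $1,\dots,r+1$. Then $\hat P_\eta(t)-P(t)=\sum_je_{\eta j}\lambda_j((\tilde\theta-t)/\eta)$, and hence

$$\sup_J|\hat P_\eta'-P'|\le CB_\eta/\eta,\qquad \hat P_\eta(\theta)=\sum_j\lambda_j(0)e_{\eta j}+O(B_\eta\rho/\eta).\tag{5.4}$$

Since $\eta\ge\delta$, Lemma 4.1 and (5.2) give

$$\frac{\|B_\eta\|_p}{Q(\delta)}\le C\Big(\frac\eta\delta\Big)^k(n\eta^b)^{-1/2}+C\frac{\eta^{s+1}}{\delta^k}.\tag{5.5}$$

*Case E1.* Here $\delta^k=\eta^{s+1}$ and $(n\eta^b)^{-1/2}=\eta^{s+1-k}$. So (5.5) is bounded. By (5.4), $B\le CB_\eta$, which settles this case.

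*Case E2.* The first term of (5.5) is now $C\sqrt{\log n}$. The second is $O(n^{-c})$, by the choice of $\beta$. Call a term negligible if its norm is $O(n^{-c}Q(\delta))$, uniformly in $\eta\in\mathcal E$. As $\rho/\eta\le\epsilon_n^\beta$, the terms $B_\eta\rho/\eta$ and $\eta^{s+1}$ are negligible.

By the bound on $q'$ in Lemma 4.1 and by (4.2),

$$e_{\eta j}=\mu q(\mu j\eta)Z(\mu j\eta)+O\big(B_\eta\rho/\eta+\eta^{s+1}+\Omega_{\eta j}Q(\eta)/\eta\big),$$

where $\Omega_{\eta j}$ is the oscillation of $Z$ on the $2\mu\rho$-neighbourhood of $\mu j\eta$. Lemma 4.2 gives

$$\|\Omega_{\eta j}\|_p\le C\eta(n\eta^b)^{-1/2}\big\{(\rho/\eta)^{1/2}+(n\eta^b)^{-1/2}\big\}.$$

The expression in braces is $O(n^{-c})$, so $\Omega_{\eta j}Q(\eta)/\eta$ is negligible too.

Let $\Lambda=|\mathcal E|\asymp\log n$. Up to negligible terms, $B$ is therefore the absolute value of the centred mean of the variables $W_i\Psi(U_i)$, where

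$$\Psi(v)=\frac\mu\Lambda\sum_{\eta\in\mathcal E}\sum_j\lambda_j(0)\,q(\mu j\eta)\,I(v>\mu j\eta).$$

By Lemma 4.1, $q(\mu j\eta)\le CQ(\delta)\delta^{-k}\eta^{k-1}$. Since $k\ge2$, summing over the dyadic scales gives

$$|\Psi(v)|\le CMv^{k-1}I(v>\mu\eta_*),\qquad M=\frac{Q(\delta)}{\Lambda\delta^k}.$$

We also have $1/w(Q(v))\le Cv^{1-2k}$. So the variables $W_i\Psi(U_i)$ are bounded by $CM\eta_*^{-k}\le CM\sqrt n$, and their second moment is at most $CM^2\log n$. By (5.1), their centred mean has norm at most

$$CM\sqrt{\log n/n}=CQ(\delta)\frac{\log n}\Lambda\le CQ(\delta).\qquad\square$$

**Proof of Proposition 4.5.** Let $K(u,t)=\sum_j\phi_{hj}(u)\phi_{hj}(t)$. For a constant $A$, the function $K(u,\cdot)$ vanishes outside $J_u=[u-Ah,u+Ah]\cap[0,1]$. It satisfies $|K|\le C/h$ and $|\partial_tK|\le C/h^2$. For $u\ge u_0$ define

$$\mathcal L_u\varphi=K(u,1)\varphi(1)-\int_0^1\partial_tK(u,t)\varphi(t)\,dt.$$

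Then $|\mathcal L_u\varphi|\le Ch^{-1}\sup_{J_u}|\varphi|$, and $\mathcal L_u\varphi=\varphi'(u)$ for polynomials of degree at most $\lceil s'\rceil$.

By Fubini's theorem, the estimator before truncation equals $\mathcal L_u(Q\circ\tau)$, where $\tau(t)=V((1-t)/\hat\mu)$. Truncation does not increase the error. Write $1-\hat\mu\hat R(v)=v+\Delta(v)$, that is,

$$\Delta(v)=(1-\hat\mu\theta)(1-v)-\hat\mu Z(v).$$

Then $\tau(t)=\inf\{v\ge0:v+\Delta(v)\ge t\}$. When $\tau(t)>0$, the difference $t-\tau(t)$ lies between $\Delta(\tau(t)-)$ and $\Delta(\tau(t))$.

Let $D=\sup_{[u_0/4,1]}|\Delta|$. Partition $[u_0/4,1]$ into intervals $I_l$ with lengths in $[h/2,h]$. Let $O_l$ be the oscillation of $\Delta$ on the $(2A+3)h$-neighbourhood of $I_l$ in $[u_0/4,1]$. Then

$$O_l\le C\big(h|\hat\mu-\mu|+\operatorname{osc}Z\big).$$

By Lemma 4.2, this oscillation of $Z$ has every fixed norm at most $C\sqrt{h/n}$. Since $\delta_n\ge n^{-1/2}$, the same lemma gives $\|D\|_{p+1}\le C\delta_n$. So the event $\mathcal B=\{D\le u_0/8,\ \max_lO_l\le h\}$ satisfies, for every $p'\ge2$,

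$$\mathbb P(\mathcal B^c)\le C\delta_n^{p+1}+Ch^{-1}(nh)^{-p'/2}.$$

Taking $p'$ large, we see that $\mathcal B^c$ contributes at most $(\log n)^p\,\mathbb P(\mathcal B^c)\le C\delta_n^p$ to the risk.

On $\mathcal B$, fix $u\ge u_0$. Then $\tau>u_0/2$ on $J_u$. Let $t^*=\max J_u$, $v^*=\tau(t^*)$ and $\sigma=v^*-t^*$, so that $|\sigma|\le D$. Let $I_l$ be the interval containing $v^*$. At the point $v'=v^*-(2A+2)h$ we have

$$v'+\Delta(v')\le v'+t^*-v^*+O_l<\min J_u.$$

Thus $\tau(J_u)\subset(v',v^*]$, and $|\tau(t)-t-\sigma|\le O_l$ on $J_u$. Also $J_u+\sigma\subset[0,1]$. Since $Q$ is Lipschitz, a Taylor expansion at $u+\sigma$ gives

$$\mathcal L_u(Q\circ\tau)=q(u+\sigma)+O(h^{s'}+O_l/h)=q(u)+O\big(D^{\min(s,1)}+h^{s'}+O_l/h\big).$$

If two points $u$ lead to the same index $l$, their values of $t^*$ differ by at most $h+O_l\le2h$. So each index accounts for a set of $u$ of measure at most $Ch$. On $\mathcal B$ we conclude that

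$$\int_{u_0}^1|\hat q-q|^p\le C\Big(D^{p\min(s,1)}+h^{ps'}+\sum_lh(O_l/h)^p\Big).$$

Taking expectations completes the proof. $\square$

**Proof of Theorems 3.1 and 3.2.**

*The upper bounds.* Since $w\le\omega_2$ and $\rho\to0$, both $\tilde\theta$ and $\hat\theta$ are at least $1/(2\omega_2)$. Propositions 4.3 and 4.4 therefore give $\|\hat\mu-\mu\|_p\le C\delta_n$ for any prescribed $p$, provided that $\ell$ is large. Now apply Proposition 4.5 with $s'=s$.

*The lower bound $n^{-s/(2s+1)}$.* Take $h=n^{-1/(2s+1)}$ and about $(1-u_0)/h$ disjoint intervals $(u_j,u_j+h)$ in $[u_0,1]$. For a nonzero $\psi\in C_c^\infty(0,1)$ and a small constant $c_1$, put

$$Q_\sigma(u)=u+c_1h^{s+1}\sum_j\sigma_j\psi\big((u-u_j)/h\big),\qquad\sigma_j\in\{0,1\}.$$

These functions belong to $\mathcal Q$ and map each interval onto itself. Changing one $\sigma_j$ alters the density only on that interval, by a factor $1+O(c_1h^s)$. By (4.1), $H^2\le Cc_1^2/n$. The same change moves $q$ by $ch^{s+1}$ in $L^1$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives an $L^1$ risk of at least $ch^s$, and Jensen's inequality gives the bound for every $p$.

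*The lower bounds involving $\delta_n$.* We remove mass $\delta=c_1\delta_n$ near the origin while keeping the quantile function smooth. Start from $Q_0(u)=u^k+\Phi(u)$, where

$$\Phi=0\ \text{ if }s\ge1,\qquad \Phi(u)=\delta^{s+1}\chi_0(u)\sin(u/\delta)\ \text{ if }s<1.$$

Here $\chi_0\in C_c^\infty(u_0,1)$ equals one on some interval. A similar oscillating baseline is used by Bourarach, Heck and Patilea (2026). For $L\ge L_0$ we have $Q_0\in\mathcal Q$ and $Q_0(u)\ge\frac34u^k$.

Fix a constant $\eta_0<u_0$ so small that $\omega_2\eta_0^{ak}\le\frac12\inf_{\mathcal Q}\mu$. Below we construct an increasing function $\bar Q$ on $[\delta,1]$ with $\bar Q(\delta)=0$ and $\bar Q=Q_0$ on $[\eta_0,1]$. It will satisfy $(\bar Q^{-1})'=(1-\gamma)f_0$ with $0\le\gamma\le1$. We then set

$$Q_1(u)=\bar Q\big(\delta+(1-\delta)u\big),$$

whose density is $(1-\gamma)f_0/(1-\delta)$.

The targets are separated. Since $\int\gamma f_0=\delta$ and $\gamma=0$ on $[\eta_0^k,1]$,

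$$\mu_1-\mu_0=\frac{\delta\mu_0-\int w\gamma f_0}{1-\delta}\ge\frac{\delta\mu_0}2.$$

On $[u_0,1]$ we have $q_1(u)=(1-\delta)q_0(u+\delta(1-u))$. If $s\ge1$, then

$$\int_{u_0}^1(q_0-q_1)=Q_0\big(u_0+\delta(1-u_0)\big)-Q_0(u_0)\ge c\delta.$$

If $s<1$, then on a fixed interval interior to $\{\chi_0=1\}$,

$$q_1(u)-q_0(u)=-2\delta^s\sin\frac{1-u}2\,\sin\Big(\frac u\delta+\frac{1-u}2\Big)+O(\delta).$$

In both cases $\int_{u_0}^1|q_1-q_0|\ge c\delta^{\min(s,1)}$.

By (4.1) and Le Cam's bound, it remains to construct $\bar Q$ with $Q_1\in\mathcal Q$ and $\int\gamma^2dG_0\le1/(8n)$. Let $\chi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$.

*The construction for $b>2$.* Put

$$\bar Q(u)=Q_0(u)-\delta^k\chi(u/\eta),\qquad\eta=2\delta^{\min\{1,\,k/(s+1)\}}.$$

Since $\eta\ge2\delta$, we have $\bar Q(\delta)=0$. Since $\delta^k\le\eta^{s+1}$, the norm $\|\bar Q'\|_{C^s}$ is bounded. The inequality $(\delta+v)^k-\delta^k\ge v^k$ shows that $Q_1$ satisfies A.2. So $Q_1\in\mathcal Q$ for $L\ge L_0$.

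For $\delta<u\le\eta$, write $\bar Q(u)=y^k$. Then $1-\gamma(y^k)=ky^{k-1}/\bar Q'(u)$, and

$$1-(\delta/u)^k\le(y/u)^{k-1}\le1,\qquad 1\le\frac{\bar Q'(u)}{ku^{k-1}}\le1+C(\delta/u)^k.$$

As $y\le u$, we obtain $0\le\gamma(y^k)\le C\min\{1,(\delta/y)^k\}$. Also $\gamma=0$ beyond $\eta^k$. Therefore

$$\int\gamma^2dG_0\le C\int_0^\eta y^{b-1}\min\{1,(\delta/y)^{2k}\}\,dy\le C\begin{cases}\delta^{2k}\eta^{b-2k}&\text{in E1},\\ \delta^{2k}\log(1/\delta)&\text{in E2},\\ \delta^b&\text{otherwise.}\end{cases}$$

The last line covers $b<2k$, and also $k\ge s+1$, for which $\eta=2\delta$. By (3.1), each bound is at most $1/(8n)$ when $c_1$ is small.

*The construction for $b\le2$.* Put $\bar Q(u)=Q_0(u-\delta\varphi(u))$, where

$$\varphi(u)=\chi(u/\eta_0)\ \text{ if }b<2,\qquad\varphi(u)=\chi\Big(\frac{\log(u/u_1)}{\log(\eta_0/u_1)}\Big)\ \text{ if }b=2,$$

and $u_1=\delta^{1/(r+1)}$. When $b=2$, we have $|\varphi^{(j)}(u)|\le Cu^{-j}I(u\ge u_1)/\log(1/\delta)$ for $1\le j\le r+1$.

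In both cases the derivatives of $\delta\varphi$ up to order $r+1$ tend to zero uniformly, so $\|\bar Q'\|_{C^s}$ is bounded. Moreover $\bar Q(\delta)=0$ and $Q_1(u)\ge Q_0((1-\delta)u)$. Hence $Q_1\in\mathcal Q$ for $L\ge L_0$.

At $x=\bar Q(u)$ we have $1-\gamma(x)=1/(1+\delta|\varphi'(u)|)$. Therefore

$$\int\gamma^2dG_0\le C\delta^2\int_0^1u^{b-1}\varphi'(u)^2du\le C\begin{cases}\delta^2,&b<2,\\ \delta^2/\log(1/\delta),&b=2.\end{cases}$$

This is again at most $1/(8n)$ when $c_1$ is small. Both theorems follow. $\square$

**Proof of Corollary 3.3.** Here $k\ge2$ and $2<b=k+1<2k$, so $\delta_n=\epsilon_n=n^{-1/(k+1)}$. Also

$$n^{-s/(2s+1)}\le n^{-\min(s,1)/3}\le\delta_n^{\min(s,1)}.$$

Theorem 3.2 gives the rate. The stated estimator attains it by Proposition 4.3, applied with exponent $p+1$, and Proposition 4.5 with $s'=\min(s,1)$. $\square$
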